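# Multi-Pass Streaming Sparse PCA: A Sharp Memory–Sample Threshold for Highly Sparse Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a streaming algorithm needs to find an $s$-sparse principal component in the $p$-dimensional Gaussian spike model with fixed strength $\theta$. With $O(ps\log p)$ bits of memory, $O(s\log p)$ samples suffice. We prove that if $s\le p^{c}$ and memory times number of passes is at most $b$, where $p\log p\le b\le c\,ps\log p$, then both detection and estimation need at least $(1-\epsilon)n_c(b)$ samples, where

$$n_c(b)=\frac{4s^2}{\theta^2}\left(\sqrt{\log s+\log\frac{ps\log p}{b}}-\sqrt{\log s}\right)^2 .$$

Here $c>0$ is a small constant depending on $\theta$ and $\epsilon$. The bound is unconditional and allows unlimited computation. In particular, a constant-factor reduction in memory raises the sample complexity from $O(s\log p)$ to $\Omega(s^2/\log s)$.

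When $\log\log p\ll\log s\ll\log p$ and $Cp\log p\le m\ll ps\log p$, a one-pass algorithm that uses exhaustive search attains $(1+\epsilon)n_c(m)$ with $m$ bits. In this regime the threshold at linear memory is $(12-8\sqrt2)s^2\log s/\theta^2$, and $s^{o(1)}$ passes do not lower it.

## 1. Introduction

An $s$-sparse principal component in dimension $p$ can be estimated from $O(s\log p)$ samples when the whole data set is available. Yang & Xu (2015) showed that a row-truncated block power method has a comparable guarantee with $O(p)$ words of memory, given a sufficient eigengap and a good initial solution. Their guarantee for the initialization requires order $p$ samples. Kumar & Sarkar (2024) removed the initial solution under a condition on the effective rank. In the spike model with fixed strength, that condition again requires order $p$ samples. Diagonal thresholding (Johnstone & Lu, 2009; Amini & Wainwright, 2009) uses linear memory and order $s^2\log p$ samples.

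This leaves a basic question: how many samples does a streaming algorithm need to get started?

Polynomial-time algorithms are believed to need about $s^2$ samples, on the evidence of reductions from planted clique (Berthet & Rigollet, 2013). Known memory lower bounds address other regimes. For $r$ passes, $m$ bits and $n$ samples, Garg et al. (2026) proved $rmn=\Omega(p^{0.99}/s)$, which places no restriction on algorithms with $m\ge p$. Shamir (2014) and Dagan & Shamir (2018) treat one pair of coordinates with polynomially small correlation. Dudeja & Hsu (2022) treat tensor PCA and related estimation problems. Pensia et al. (2026) give one-pass bounds for sparse non-Gaussian components that match low-order Gaussian moments, whereas a spike changes the second moment.

This paper answers the question for highly sparse spikes, including the leading constant.

1. **A lower bound for many passes.** For $s\le p^c$, using fewer than order $s^2/\log s$ samples requires $rm=\Omega(ps\log p)$. Up to a constant, this is the cost of storing a statistically optimal batch.
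2. **A matching one-pass algorithm.** In the regime stated in the abstract, variance screening followed by a search over small supports attains the threshold $n_c(m)$.

The lower bound shows that a streaming algorithm behaves as though it compressed each coordinate separately. We construct a "planted" support from null data, one coordinate at a time, and prove that its joint law with the memory is close to the true planted law. The problem then reduces to an inequality for separate channels.

The construction uses the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012; Coja-Oghlan et al., 2018) and the cavity and replica viewpoints of statistical physics (Mézard & Montanari, 2009). Comparison of a learner with a structured surrogate also underlies the parity lower bounds of Raz (2018) and Hamoudi et al. (2026), whose surrogates are systems of linear equations.

**Notation.** Logarithms are natural. Entropy and mutual information are written $\mathrm H$ and $\mathrm I$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. Two measures are *within* $\eta$ if their $L^1$ distance is at most $\eta$. The constant $C$ may change from line to line and may depend on $\theta$ and $\epsilon$.

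## 2. Problem Setting

Fix $\theta>0$. The samples are

$$\mathbf x_t=\sqrt\theta\,z_t\mathbf v+\mathbf w_t,\qquad t=1,\dots,n,$$

where $z_t\sim\mathcal N(0,1)$ and $\mathbf w_t\sim\mathcal N(0,\mathbf I_p)$ are independent, and $\mathbf v$ is a unit vector with at most $s$ nonzero entries. Under the *null*, $\mathbf x_t=\mathbf w_t$. Detection means testing the null against this model. Estimation means returning a unit vector $\hat{\mathbf v}$ with large overlap $\langle\hat{\mathbf v},\mathbf v\rangle^2$.

An *$(r,m)$-algorithm* reads $\mathbf x_1,\dots,\mathbf x_n$ in this order $r$ times. Between reads it keeps one of at most $2^m$ states. The next state is any measurable function of the current state, the current sample, the time and a random seed. The seed is not charged to memory. The output depends on the final state and the seed. The parameters $p,s,\theta,n$ are known.

Let $m_*=ps\log p$. For $b<m_*$ define

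$$\Delta(b)=\log\frac{m_*}{b},\qquad n_c(b)=\frac{4s^2}{\theta^2}\Big(\sqrt{\log s+\Delta(b)}-\sqrt{\log s}\Big)^2 .$$

## 3. Algorithm

The algorithm first discards almost all coordinates, including most of the support. The survivors contain a larger proportion of support coordinates, so they are cheaper to search.

**Algorithm 1.** The inputs are block sizes $n_1,n_2,n_3$, a sparsity $k$, and thresholds $h,\varrho$.

1. *Screening.* On the first $n_1$ samples, compute $\sum_t x_{t,i}^2$ for each $i$. Keep coordinate $i$ if this sum is at least $n_1+h\sqrt{2n_1}$.
2. *Search.* For the next $n_2$ samples, store two independent unbiased roundings $\mathbf x_t',\mathbf x_t''$ of the surviving entries to adjacent integers. Among $k$-sparse unit vectors $\mathbf u$ supported on the survivors, let $\hat{\mathbf u}$ maximize $n_2^{-1}\sum_t\langle\mathbf u,\mathbf x'_t\rangle\langle\mathbf u,\mathbf x''_t\rangle$. Reject the null if the maximum exceeds $1+\theta\varrho/2$.
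3. *Truncated power step.* On the last $n_3$ samples, compute $n_3^{-1}\sum_t\mathbf x_t\langle\mathbf x_t,\hat{\mathbf u}\rangle-\hat{\mathbf u}$. Keep its $s$ entries of largest magnitude and normalize to obtain $\hat{\mathbf v}$.

If nothing survives or the memory limit is exceeded, the algorithm accepts the null and returns an arbitrary vector.

Each step has a precedent. Screening to concentrate a limited resource appears in Haupt et al. (2011). Searching over small supports is due to Ding et al. (2024) and Holtzman et al. (2020). Double rounding follows Dirksen et al. (2022), and Step 3 is a shifted iteration of Yang & Xu (2015). The search in Step 2 is exhaustive and does not run in polynomial time.

## 4. Performance Guarantees

**Theorem 1.** *For $\theta>0$ and $0<\epsilon<1$ there is $c>0$ with the following property. Suppose that*

$$s\le p^c,\qquad p\log p\le b\le c\,m_*,\qquad rm\le b,\qquad n\le(1-\epsilon)n_c(b).$$

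*Let $\mathbf v$ equal $1/\sqrt s$ on a uniformly random set of $s$ coordinates and zero elsewhere. Then every $(r,m)$-test has error probabilities summing to at least $1-p^{-c}$, and every $(r,m)$-estimator satisfies $\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2\le p^{-c}$.*

**Theorem 2.** *For $\theta>0$ and $0<\epsilon<1$ there is $C$ such that the following hold uniformly over $s$-sparse unit vectors.*

*(a) Let $p\to\infty$ with $\log\log p=o(\log s)$, $s\le p^{1/4}$ and $Cp\log p\le m=o(m_*)$. With suitable inputs, Algorithm 1 uses one pass, $m$ bits and at most $(1+\epsilon)n_c(m)$ samples. Both of its error probabilities tend to zero, and $\langle\hat{\mathbf v},\mathbf v\rangle^2\to1$ in probability.*

*(b) For $p\ge2$, one pass, $Cm_*$ bits and $Cs\log p$ samples suffice for error probabilities at most $0.01$, and for overlap at least $0.99$ with probability at least $0.99$.*

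**Corollary 1.** *Under the assumptions of Theorem 2(a), suppose also that $\log s=o(\log p)$ and $\log r=o(\Delta(m))$. Then the sample threshold of $(r,m)$-algorithms is $(1+o(1))n_c(m)$, for both detection and estimation. If $Cp\log p\le m=O(p\log p)$ and $r=s^{o(1)}$, it equals*

$$\big(12-8\sqrt2+o(1)\big)\frac{s^2\log s}{\theta^2}.$$

*Proof.* We have $\Delta(rm)/\Delta(m)\to1$, and hence $n_c(rm)/n_c(m)\to1$. Apply Theorems 1 and 2(a). In the last case $\Delta(m)=\log s-O(1)$, and $4(\sqrt2-1)^2=12-8\sqrt2$. □

**Remark 1.** In the range of Theorem 1, $n_c(b)\ge4s^2\Delta(b)^2/(9\theta^2\log s)$. The one-pass sample complexity therefore falls from $\Omega(s^2/\log s)$ to $O(s\log p)$ as the memory grows from $cm_*$ to $Cm_*$. A method with $O(p\log p)$ bits needs $\Omega(s)$ passes to work with $o(s^2/\log s)$ samples. These bounds apply to any procedure that produces an initial solution with constant overlap.

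**Remark 2.** The exponent $c$ is small and we have not optimized it. The theorem does not cover all $s\le\sqrt p$. When $\log r$ is comparable to $\Delta(m)$, we do not claim that the lower bound $n_c(rm)$ is attained.

## 5. Preliminaries

**Theorem A-1.** *(Nelson, 1973) Let $U,V$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian with correlation $\rho$. Then $\|\mathbb E[f(U)\mid V]\|_2\le\|f(U)\|_{1+\rho^2}$.*

**Theorem A-2.** *(Theorem 1, Chen et al., 2015) Let $U_1,\dots,U_l$ be centered, jointly Gaussian vectors. Suppose their joint covariance is at most $q$ times its block diagonal in the semidefinite order. Then $\mathbb E\prod_jf_j(U_j)\le\prod_j(\mathbb Ef_j(U_j)^q)^{1/q}$ for nonnegative $f_j$.*

**Theorem A-3.** *(Cramér; see Petrov, 1975, Chapter VIII) Let $\bar\Phi$ be the standard normal upper tail. As $l\to\infty$, $\mathbb P[\chi^2_l\ge l+y\sqrt{2l}]=(1+o(1))\bar\Phi(y)$ uniformly for $0\le y=o(l^{1/6})$.*

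We need a form of the pinning lemma that tolerates side information.

**Lemma A-1.** *Let $\xi_1,\xi_2,\dots$ be conditionally i.i.d. given $\Omega$, with at most $e^B$ possible values. Let $\omega_1,\dots,\omega_l$ be functions of $\Omega$, and let $k_1,k_2\ge1$ be integers. There is $j\le k_1k_2$ such that $Z=(\xi_1,\dots,\xi_j)$ satisfies*

$$\mathrm I(\xi;W\mid\omega_i,Z)\le\frac{lB}{k_1}+\frac{\mathrm H(W)}{k_2}$$

*for every $i$ and every finite-valued $W$ jointly distributed with $(\Omega,Z)$. Here $\xi$ is a fresh draw, independent of $(Z,W)$ given $\Omega$.*

*Proof.* Each $e_i(j)=\mathrm H(\xi_{j+1}\mid\omega_i,\xi_1,\dots,\xi_j)$ is nonincreasing in $j$ and lies in $[0,B]$. Hence some $j\in\{0,k_2,\dots,(k_1-1)k_2\}$ has $\sum_i[e_i(j)-e_i(j+k_2)]\le lB/k_1$. For $k_2$ fresh draws $\xi'_1,\dots,\xi'_{k_2}$,

$$k_2\,\mathrm H(\xi\mid\omega_i,Z,W)\ge\mathrm H(\xi'_1,\dots,\xi'_{k_2}\mid\omega_i,Z)-\mathrm H(W)\ge k_2e_i(j+k_2)-\mathrm H(W).$$

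Divide by $k_2$ and subtract from $e_i(j)$. □

For a joint density $P(y,u,v)$, put $\Gamma P=P(y,u)P(y,v)/P(y)$. We call $U$ and $V$ *$\eta$-independent given $Y$* if $P$ is within $\eta$ of $\Gamma P$. Equivalently, the laws of $U$ given $(Y,V)$ and given $Y$ are within $\eta$ on average.

**Lemma A-2.** *If $P$ is within $\eta$ of a nonnegative function of the form $f(y,u)g(y,v)$, then $U$ and $V$ are $4\eta$-independent given $Y$.*

*Proof.* The map $\Gamma$ fixes such functions. By the product rule, its derivative at a nonnegative function has $L^1$ operator norm at most $3$. It is therefore $3$-Lipschitz. □

To compare likelihoods we use $d(f,g)=1\wedge|\log(f/g)|$. It obeys the triangle inequality, and

$$d(ff',gg')\le d(f,g)+d(f',g'),\qquad(1-g/f)_+\le d(f,g)\le2|1-g/f|.\tag{A-1}$$

In particular, $\int f\,d(f,g)\le2\|f-g\|_1$.

## 6. Proofs in Section 4

### 6.1. Proof of Theorem 1

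Write $\Delta=\Delta(b)$ and

$$a=\sqrt{\theta/s},\qquad\tau=na^4,\qquad A=p^{0.01},\qquad\eta=p^{-0.04}.$$

The hypotheses give $\log(1/c)\le\Delta\le\log s$. By taking $c$ small, we may assume that $\Delta,s,p$ are large and that $n\le s^3\le p^{3c}$.

#### 6.1.1. Separately Compressed Coordinates

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $K$ be a channel from $\mathbb R^n$ to a finite set, with output law $q$ under $\gamma$. The *level* of an input–output pair $(x,y)$ is

$$k(x,y)=n\wedge\Big\lceil\Big(\log\frac{K(y\mid x)}{q(y)}\Big)_+\Big\rceil .$$

The *cost* of $K$ is its expected level when the input has law $\gamma$.

The next lemma says that cheap descriptions of $s-1$ planted coordinates do not make the last one conspicuous. The threshold $n_c$ enters here.

**Lemma A-3.** *Let $X_j=az+g_j$ for $j\le s$, where $z,g_1,\dots,g_s$ are independent with law $\gamma$. For $j<s$, pass $X_j$ through a channel $K_j$ with independent randomness, obtaining $Y_j$. Suppose all but at most one of these channels have cost at most $4b/p$. Let $\Psi$ be the density of $X_s$ given $Y=(Y_j)_{j<s}$, relative to $\gamma$. Then*

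$$\mathbb E\int(\Psi-A)_+\,d\gamma\le p^{-c_1},$$

*where $c_1\in(0,0.01]$ depends only on $\theta$ and $\epsilon$.*

*Proof.* Put $\kappa=0.01/(16\theta+11)$ and $Q=p^\kappa$. We may assume $a^2\le1/4$, $n+1\le Q$, $s\le Q^{1/4}$ and $\tau\le\kappa\log p$.

Let $\gamma_1=\mathcal N(0,(1+a^2)\mathbf I_n)$ be the law of $X_j$, and let $\ell=d\gamma_1/d\gamma$. For $0<\lambda a^2<1$,

$$\int\ell^{1+\lambda}d\gamma=\big[(1+a^2)^{\lambda}(1-\lambda a^2)\big]^{-n/2}\le\exp\frac{\lambda(1+\lambda)\tau}{4(1-\lambda a^2)}.\tag{A-2}$$

Let $k_j$ be the level of $(X_j,Y_j)$.

*Step 1: the total level is small.* Let $\zeta=\sqrt{1+\Delta/\log s}-1$ and $\lambda=1/\zeta$. Then

$$\frac{\Delta}{3\log s}\le\zeta\le\frac12,\qquad\tau\le4(1-\epsilon)\zeta^2\log s,\qquad\lambda a^2\le\frac\epsilon2 .$$

For a channel of cost at most $4b/p$, Hölder's inequality, (A-2) and $k_j\le n$ give

$$\mathbb Ek_j\le\exp\Big(\frac{\lambda\tau}{4(1-\lambda a^2)}\Big)\,n^{1/(1+\lambda)}(4b/p)^{\lambda/(1+\lambda)}.$$

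The exponential is at most $s^{(1-\epsilon/2)\zeta}$. Also $a^4b/p=\theta^2s^{-(1+\zeta)^2}\log p$ and $\lambda/(1+\lambda)=1/(1+\zeta)$. Hence

$$sa^4\,\mathbb Ek_j\le(1+4\theta^2)s^{-\epsilon\zeta/2}\log p .$$

Let $\sum'$ range over these channels, and set $t=\epsilon\zeta\log s/(2+2\theta)$. Theorem A-2 applies with exponent $1+\theta$. Together with Jensen's inequality for the channel randomness, it yields

$$\mathbb E\exp\Big(t{\sum}'\frac{k_j}{n}\Big)\le\exp\Big(e^{(1+\theta)t}{\sum}'\frac{\mathbb Ek_j}{n}\Big)\le\exp\frac{(1+4\theta^2)\log p}{\tau}.$$

Since $\Delta$ is large, $\kappa t\ge2(1+4\theta^2)$. Markov's inequality gives

$$\mathbb P\Big[a^4{\sum}'k_j>\kappa\log p\Big]\le p^{-\kappa t/(2\tau)}\le p^{-\kappa\epsilon/(8+8\theta)}.$$

The exceptional channel adds at most $\tau$. Outside this event, therefore,

$$a^4\sum_{j<s}k_j\le2\kappa\log p.\tag{A-3}$$

*Step 2: the outputs carry little information about $z$.* Let $\mathcal T=\{\ell\le Q^2\}$. By (A-2) with $\lambda=1$, we have $\mathbb P[X_j\notin\mathcal T]\le1/Q$. Let $q_j$ be the output law of $K_j$ under $\gamma$, and define

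$$\psi_{j,y,k}(z)=\mathbb P[X_j\in\mathcal T,\ Y_j=y,\ k_j=k\mid z]\,/\,q_j(y).$$

For $k<n$, this is the conditional expectation of a function of $X_j$ that is bounded by $e^k$ and has $\gamma_1$-integral at most $Q^2$. The squared correlation of $z$ and $X_j$ is at most $a^2$. Theorem A-1 thus gives $\mathbb E\psi_{j,y,k}^2\le e^{2a^2k}Q^4$.

For $k=n$, Jensen's inequality gives $\sum_yq_j(y)\mathbb E\psi_{j,y,n}^2\le\mathbb Ee^{a^2\|z\|^2}\le e^{2a^2n}$. Summing over levels,

$$\mathbb P\big[X_j\in\mathcal T,\ \psi_{j,Y_j,k_j}(z)>e^{2a^2k_j}Q^6\big]\le(n+1)Q^{-2}\le1/Q .$$

Let $\mathcal E$ be the event that (A-3) holds and that, for all $j<s$, both $X_j\in\mathcal T$ and $\psi_{j,Y_j,k_j}(z)\le e^{2a^2k_j}Q^6$. Put $q=\prod_jq_j$. Using independence given $z$ and summing over at most $(n+1)^s$ vectors of levels, we obtain

$$\mathbb P[\mathcal E,Y=y\mid z]\le q(y)\,Q^{7s+4/a^2}.$$

Call $y$ good if $\mathbb P[Y=y]\ge q(y)/Q$. The output is good with probability at least $1-1/Q$. For good $y$, the function $\pi_y(z)=\mathbb P[\mathcal E,Y=y\mid z]/\mathbb P[Y=y]$ is at most $Q^{8s+4/a^2}$ and has $\gamma$-integral at most $1$.

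*Step 3: the last coordinate.* Given $Y=y$, the law of $X_s$ restricted to $\mathcal E$ has density $\bar\pi_y(x)=\mathbb E[\pi_y(z)\mid X_s=x]$ relative to $\gamma_1$. For good $y$, Theorem A-1 gives $\int\bar\pi_y^2\,d\gamma_1\le Q^{16\theta+8}$. So the set where $\bar\pi_y>Q^{16\theta+9}$ carries mass at most $1/Q$.

Remove that set and $\mathcal T^c$. The remaining density relative to $\gamma$ is at most $Q^{16\theta+11}=A$. The total mass removed in the three steps is at most $p^{-\kappa\epsilon/(8+8\theta)}+(2s+2)/Q$, and this bounds $\mathbb E\int(\Psi-A)_+d\gamma$. □

#### 6.1.2. Views and Labels

We first make the data finite. Divide the line into consecutive intervals $C_1,\dots,C_p$ of standard Gaussian measure $1/p$. Redraw each data entry from the standard Gaussian conditioned on its interval. This preserves the null.

For $P=\mathcal N(y,1)$ with $y\ge0$, the likelihood ratio is increasing. Redrawing therefore changes $P$ in total variation by at most

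$$\sum_l[P(C_l)-P(C_{l-1})]=P(C_p)\le e^{y^2/2}/\sqrt p,\qquad C_0=\emptyset .$$

The case $y<0$ is symmetric. Averaging over $y=az_t$, the planted law changes by at most $2ns/\sqrt p$.

We may thus assume that the algorithm sees only the interval indices and does the redrawing with its seed. Fix the seed, so that the algorithm is deterministic.

The data now form a matrix $\mathbf X$ with rows $\mathbf x_t$ and columns $X_i\in\mathcal X=[p]^n$. Null columns have the uniform law $u$. Given $z$, a planted column has a positive density $\Lambda_z(x)=\prod_t\Lambda_{z_t}(x_t)$ relative to $u$. A row planted on $S$ has likelihood ratio

$$L(\mathbf x_{t,S})=\mathbb E_{z_t}\prod_{i\in S}\Lambda_{z_t}(x_{t,i}).$$

Superscripts such as $\le t$ select rows. **For the rest of the proof, $\mathbf X$ has the null law.**

Let $\omega_t$ list, for every pass, the state after $t$ rows and the state at the end of the pass. It has at most $2^{2b}$ values. Put $\omega_t^+=(\omega_t,\mathbf x_{t+1})$ for $t<n$. We call these $2n+1$ variables *views*.

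A proposed value of $\omega_t$ specifies the starting state of every pass. It is correct exactly when the first $t$ rows carry the starting states to the listed middle states, and the remaining rows carry those to the listed final states. Hence

$$\mathbf X^{\le t}\text{ and }\mathbf X^{>t}\text{ are independent given }\omega_t.\tag{A-4}$$

Earlier views are functions of $(\omega_t,\mathbf X^{\le t})$, and later views are functions of $(\omega_t,\mathbf X^{>t})$. The view $\omega_t^+$ determines $\omega_{t+1}$.

*First pinning.* Let $J$ be uniform on $[p]$. Apply Lemma A-1 to $\Omega=\mathbf X$, the pairs $(J,X_J)$ and all the views, with $k_1=\lceil p^{0.11}\rceil$ and $k_2=\lceil p^{0.65}\rceil$. We obtain a list $Z$ of indexed columns such that, for every view $\omega$,

$$\mathrm I(X_J;V\mid\omega,Z,J)\le2p^{-0.1}\quad\text{whenever }\mathrm H(V)\le p^{0.55}.\tag{A-5}$$

*Labels.* Let $N=\lceil p^{0.1}\rceil$. Given $(\mathbf X,Z)$, a *draw* is $\xi=(J,X_J,Y_0,\dots,Y_n)$, where $J$ is uniform. When $J=i$, the label $Y_t$ consists of the following independent samples:

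- $N'$ samples from the law of $X_i^{\le t}$ given $(\omega_t,Z)$, with $N'$ uniform on $\{N,\dots,2N-1\}$;
- $N$ samples from the law of $X_i^{>t}$ given $(\omega_t,Z)$.

Different $t$ use independent randomness. The label of the view $\omega_t$ is $Y_t$, and the label of $\omega_t^+$ is $Y_t^+=(Y_t,x_{t+1,J},Y_{t+1})$. The conditional law of a label depends only on its view, $Z$ and $J$.

Call a random variable *short* if it has at most $\exp(p^{0.11})$ values. It may depend on everything constructed so far and on further randomness. A list of $s$ draws and a few more bits is short.

*Second pinning.* Apply Lemma A-1 to $\Omega=(\mathbf X,Z)$, the draws, and the single function $Z$, with $k_1=k_2=\lceil p^{0.21}\rceil$. We obtain a list $R$ of draws with at most $\exp(p^{0.54})$ possible values. The pair $\mathcal C=(Z,R)$ has at most $\exp(p^{0.8})$ values, and a fresh draw satisfies

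$$\mathrm I(\xi;W\mid\mathcal C)\le2p^{-0.1}\quad\text{for every short }W.\tag{A-6}$$

For a fixed value of $\omega_t$, the probability of any value of $Z$, or of $\mathcal C$, given $\mathbf X$ is a function of $\mathbf X^{\le t}$ times a function of $\mathbf X^{>t}$. So (A-4) remains true after conditioning on $Z$ or on $\mathcal C$.

Let $K$ be the conditional law of $(Y_0,\dots,Y_n)$ given $X_J$ and $\mathcal C$, defined arbitrarily at inputs of probability zero. Given $\mathcal C$, the *null model* draws one column $X\sim u$ and passes it through $K$. We write $\mathbb E_u$ for expectation in this model.

**Lemma A-4.** *Let $W$ be short and take a fresh draw.*

*(a) The joint law of $\mathcal C$, $W$, the column and its labels is within $\eta$ of the law in which, given $(\mathcal C,W)$, the column and labels come from the null model.*

*(b) Let $\omega$ be a view with label $Y$. Let $\phi:\mathcal X\to[0,1]$ be determined by $(\mathcal C,W)$, and let $T\in[-1,1]$ be a function of $(\omega,\mathcal C,W,J,Y)$. Then*
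$$\big|\mathbb E\,T\big(\phi(X_J)-\mathbb E_u[\phi\mid Y]\big)\big|\le\eta .$$

*(c) The average over $\mathcal C$ of $\sup_\phi\mathbb E_u\big|\mathbb E_u[\phi\mid Y_t^+]-\mathbb E_u[\phi\mid Y_t]\big|$ is at most $\eta$, where $\phi$ ranges over $[0,1]$-valued functions of rows $\le t$. The same holds with $Y_{t+1}$ in place of $Y_t$ for functions of rows $>t+1$.*

*(d) For $Y\in\{Y_{t-1}^+,Y_t,Y_t^+\}$, the parts $X^{\le t}$ and $X^{>t}$ are $\eta$-independent given $(\mathcal C,Y)$ in the null model.*

*(e) With probability at least $1-\eta$ over $\mathcal C$, the channel producing each label has cost at most $4b/p$.*

*Proof.* Put $\eta_0=p^{-0.05}$.

(a) The columns are independent and uniform. By subadditivity of entropy, the law of $X_J$ given $\mathcal C$ has average divergence at most $\mathrm H(\mathcal C)/p\le p^{-0.2}$ from $u$. Combining this with (A-6) and Pinsker's inequality proves (a) with error $O(\eta_0)$.

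(b) Define the *decoupled law* by redrawing $X_J$ from its law given $(\omega,Z,J)$, independently of everything else. By (A-5) with $V=(R,W)$, this changes the law of $(\omega,\mathcal C,W,J,X_J,Y)$ by $O(\eta_0)$.

By (A-4), the label supplies $N$ independent columns from that same conditional law. For $Y_t$, pair its first $N$ left samples with its right samples. For $Y_t^+$, join the first $N$ left samples of $Y_t$, the entry $x_{t+1,J}$ and the right samples of $Y_{t+1}$. Let $\hat\phi(Y)$ be the average of $\phi$ over these columns. Its conditional variance is at most $1/N$, so

$$|\mathbb E\,T(\phi(X_J)-\hat\phi(Y))|=O(\eta_0).$$

Apply this with $T=\operatorname{sign}(\mathbb E_u[\phi\mid Y]-\hat\phi(Y))$. For this $T$, part (a) lets us replace $\phi(X_J)$ by $\mathbb E_u[\phi\mid Y]$. Therefore

$$\mathbb E\big|\mathbb E_u[\phi\mid Y]-\hat\phi(Y)\big|=O(\eta_0).\tag{A-7}$$

The last two displays prove (b).

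(c) Choose a maximizing $\phi$ for each value of $\mathcal C$. By (a), (A-7) also holds in the null model. If $\phi$ depends only on rows $\le t$, then $\hat\phi(Y_t^+)=\hat\phi(Y_t)$, and the claim follows. The other case is identical.

(d) Take $Y=Y_t$ or $Y_t^+$. Under the decoupled law, $X_J^{\le t}$ is distributed as one more left sample of $Y_t$. Let $e(l)$ be the entropy of $X_J^{>t}$ given $\mathcal C$, $l$ such samples, and the other parts of $Y$. Then

$$\mathrm I(X_J^{\le t};X_J^{>t}\mid\mathcal C,Y)=\frac1N\sum_{l=N}^{2N-1}[e(l)-e(l+1)]\le\frac{n\log p}{N}.$$

The decoupled law of $(\mathcal C,X_J,Y)$ is within $O(\eta_0)$ of the null model. Apply Pinsker's inequality and Lemma A-2. Since $Y_{t-1}^+$ reveals row $t$, its statements for the cuts $t-1$ and $t$ are equivalent.

(e) With probability at least $1-\eta$, the observed value of $\mathcal C$ has probability at least $e^{-p}$, and the law of $X_J$ given this value is within $1/n$ of $u$. Condition on such a value.

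Given a view as well, the entropy of $\mathbf X$ falls short of its maximum by at most $2b+p\log p+p$. The label is independent of $X_J$ given the view and $J$. Subadditivity therefore gives $\mathrm I(X_J;Y)\le2b/p+\log p+1$.

Four changes turn this information into the cost: taking the positive part of the log ratio, replacing the input law by $u$ after capping at $n$, replacing the reference output law by the output law under $u$, and rounding up. Each adds at most $1$. For the first and third, use $\mathbb E_P(\log(dP'/dP))_+\le1$. So the cost is at most $2b/p+\log p+5\le4b/p$. □

#### 6.1.3. Factorization across a Cut

Given $\mathcal C$, the *planted model* draws $z\sim\gamma$, draws $s$ independent columns from $\Lambda_zu$, and passes each through $K$. At each position $j\le s$ we observe one label $y_j$. The view used may differ between positions. In this subsection, all expectations and distances are also averaged over $\mathcal C$ and over any labels conditioned on.

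Let $F$ be the likelihood ratio of $(y_1,\dots,y_s)$ relative to $s$ independent copies of the null model. Let $\Psi_j$ be the density of column $j$ given the preceding labels, relative to $u$. For any ordering of the positions,

$$F=\prod_j\mathbb E_u[\Psi_j\mid y_j].\tag{A-8}$$

We write $F_t$ or $F_t^+$ when every position uses $Y_t$ or $Y_t^+$.

Put $\delta=2p^{-c_1}$, so that $A^3\eta\le\delta$ and $1/A\le\delta$. Given labels at any set of positions, let $\Psi$ be the density of one further column and $\Theta$ the joint density of two further columns. Then

$$\mathbb E\int(\Psi-A)_+\,du\le\delta,\qquad\mathbb E\iint(\Theta-A^2)_+\,du\,du\le2\delta.\tag{A-9}$$

The first bound follows from Lemmas A-3 and A-4(e), with constant channels at unused positions. Discretizing the last column only lowers the integral, by Jensen's inequality. For the second, factor $\Theta$ by the chain rule and let the exceptional channel reveal the first of the two columns. Jensen's inequality also gives (A-9) for marginals on any set of rows.

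**Lemma A-5.** *Observe labels from $\{Y_{t-1}^+,Y_t,Y_t^+\}$ at any set of positions. Given these labels and $\mathcal C$, the vectors $z^{\le t}$ and $z^{>t}$ are $O(s\delta)$-independent.*

*Proof.* Take two independent posterior samples of $z$ together with the columns at the observed positions. Exchange their rows $>t$. Both $\gamma$ and $\Lambda_z$ factor over rows, so the exchange multiplies the joint density by $\prod_j\rho_j$, where

$$\rho_j=\frac{\nu(x^{\le t},\tilde x^{>t})\,\nu(\tilde x^{\le t},x^{>t})}{\nu(x)\,\nu(\tilde x)}.$$

Here $x,\tilde x$ are the two copies of column $j$, and $\nu$ is the null-model law of a column given $y_j$.

Suppose first that $y_j$ comes from the null model and that $x,\tilde x$ are independent samples from $\nu$. Then Lemma A-4(d) and (A-1) give $\mathbb E\,d(\rho_j,1)=O(\eta)$.

In the planted model, given the other labels, the triple $(y_j,x,\tilde x)$ has density $\Psi(x)\Psi(\tilde x)/\mathbb E_u[\Psi\mid y_j]$ relative to that law. By (A-9), each factor in the numerator exceeds $2A$ with probability at most $2\delta$. The denominator is below $1/A$ with probability at most $1/A$. Hence

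$$\mathbb E\,d(\rho_j,1)\le4\delta+1/A+O(A^3\eta)=O(\delta).$$

By (A-1), the exchange changes the joint law by $O(s\delta)$. After the exchange, the two parts of $z$ in the first sample are independent. □

**Lemma A-6.** *Observe $Y_t^+$ at up to $s-1$ positions, and let $X_*$ be a further column. Replacing these labels by $Y_t$ changes the conditional law of $X_*^{\le t}$ by $O(s^2\delta)$. Replacing them by $Y_{t+1}$ changes the conditional law of $X_*^{>t+1}$ by $O(s^2\delta)$.*

*Proof.* Replace one label at a time. Let $j$ be the current position, and condition on the other labels. By Lemma A-5 and (A-9), the density of $(X_j,X_*^{\le t})$ is within $O(s\delta)$ of

$$\phi_1(x_j^{\le t},x_*^{\le t})\,\phi_2(x_j^{>t}),\qquad\phi_1=\Theta^{\le t}\wedge A^2,\quad\phi_2=\Psi^{>t}\wedge A.$$

Pass $X_j$ through the channel. By Lemma A-4(d) and then (c), the function $\mathbb E_u[\phi_1\phi_2\mid Y_t^+]$ is within $O(A^3\eta)$ of

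$$\mathbb E_u[\phi_1(\cdot,x_*^{\le t})\mid Y_t]\ \mathbb E_u[\phi_2\mid Y_t^+].$$

Lemma A-2 now shows that $X_*^{\le t}$ and the label $Y_t^+$ at position $j$ are $O(s\delta)$-independent given $Y_t$ at that position. Sum over $j$. The second statement is proved in the same way at the cut $t+1$. □

Let $\Psi_{t,j}$ be the density of column $j$ given the labels $Y_t$ at positions $1,\dots,j-1$. Define two positive functions of $\mathcal C$ and the labels $Y_t$:

$$\alpha_t=\prod_j\mathbb E_u[\Psi_{t,j}^{\le t}\wedge A\mid y_j],\qquad\beta_t=\prod_j\mathbb E_u[\Psi_{t,j}^{>t}\wedge A\mid y_j].$$

Note that $\alpha_0=\beta_n=1$.

**Lemma A-7.** *In the planted model, with $L$ evaluated on row $t+1$ of the $s$ columns,*

$$\mathbb E\,d(F_t,\alpha_t\beta_t)=O(s^3\delta),\qquad\mathbb E\,d(F_t^+,\alpha_tL\beta_{t+1})=O(s^3\delta).$$

*Proof.* We prove the second bound. Fix $j$ and condition on the labels $Y_t^+$ at earlier positions. They reveal row $t+1$ of those columns. So $z_{t+1}$ is conditionally independent of the rest of $z$, and its posterior depends only on the revealed entries. If $\psi_j$ is the conditional density of entry $t+1$ of column $j$, it follows that $\prod_j\psi_j=L$.

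Put $\phi_1=\Psi_{t,j}^{\le t}\wedge A$ and $\phi_2=\Psi_{t+1,j}^{>t+1}\wedge A$. By Lemmas A-5 and A-6 and (A-9), the conditional density $\Psi_j$ is within $O(s^2\delta)$ of $\phi_1(\psi_j\wedge A)\phi_2$. By Lemma A-4(c) and (d), $\mathbb E_u[\Psi_j\mid Y_t^+]$ is then within $O(s^2\delta)$ of

$$\mathbb E_u[\phi_1\mid Y_t]\,(\psi_j\wedge A)\,\mathbb E_u[\phi_2\mid Y_{t+1}].$$

The former function is the planted density of the label at position $j$. By (A-1), the expected $d$-distance between the two is $O(s^2\delta)$. Also $\mathbb E\,d(\psi_j,\psi_j\wedge A)\le2\delta$. Multiply over $j$, using (A-1) and (A-8).

The first bound follows in the same way, without the middle factor and without Lemma A-6. □

#### 6.1.4. Planting a Support in Null Data

Let $\mu$ be the law of the null pair $(\mathbf X,\mathcal C)$ together with $s$ fresh draws. Let $S=(J_1,\dots,J_s)$ be their indices. Choose a view for each position and an ordering of the positions. Define

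$$w_j=A\wedge\mathbb E_u[\Psi_j\mid y_j],\qquad G=\prod_j\frac{w_j}{\max\{1,\bar w_j\}},$$

where $\bar w_j$ is the mean of $w_j$ over draw $j$, with $\mathbf X$, $\mathcal C$ and the earlier draws fixed.

The measure $G\mu$ describes a *sampler*. It starts from null data and makes the draws in order, with densities $w_j/\max\{1,\bar w_j\}$. At each step it stops with the remaining probability. Each index has conditional probability at most $A/p$, and $G\le F$ by (A-8).

We write $G_t$ or $G_t^+$ when all positions use $Y_t$ or $Y_t^+$, in the natural order. Let $\mathcal F_t$ be generated by $\omega_t$, $\mathcal C$, $S$ and the $s$ labels $Y_t$. Then $G_t$ is $\mathcal F_t$-measurable.

**Lemma A-8.** *After any number of steps, the sampler's law of $\mathcal C$ and the observed labels is within $O(s\delta)$ of the planted model. If $G$ and $G'$ use the same views, in possibly different orders, then*

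$$\mathbb E_\mu[G(1-G'/F)]=O(s\delta),\qquad\mathbb E_\mu|G-G'|=O(s\delta).$$

*Proof.* Let $w$ be any $[0,A]$-valued function of a label that is determined by $\mathcal C$ and a short variable and has $\mathbb E_uw\le1$. Let $\bar w$ be its mean over a fresh draw. Append the bit $\mathbf 1\{\bar w>1\}$ to the short variable. Lemma A-4(a) gives

$$\mathbb E(\bar w-1)_+\le A\eta\le\delta.\tag{A-10}$$

Consider one step of the sampler. Removing its normalizer changes the resulting measure by at most $\delta$, by (A-10). Replacing the fresh draw by the null model changes it by at most $A\eta$. The step is now a sub-Markov kernel on labels, so it does not increase the error from earlier steps. Under the planted model, removing the truncation at $A$ costs at most $\delta$, by (A-9), and gives the planted transition. Induction proves the first claim.

Let $\Psi_j'$ and $\bar w_j'$ belong to the order of $G'$. Then

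$$1-\frac{G'}F\le\Big[1\wedge\sum_j\Big(1-\frac A{\mathbb E_u[\Psi'_j\mid y_j]}\Big)_+\Big]+\sum_j(\bar w_j'-1)_+ .$$

The bracket has planted expectation at most $s\delta$, by (A-9). By the first claim, its integral under $G\mu$ is $O(s\delta)$. For the last sum, apply (A-10) with the output of the sampler $G$ as the short variable.

Finally, $G\le F$ implies $(G-G')_+\le G(1-G'/F)$. Exchanging $G$ and $G'$ completes the proof. □

The next lemma says that forgetting part of a view is compatible with planting.

**Lemma A-9.** *For $t'\in\{t,t+1\}$, we have $\mathbb E_\mu\big|\mathbb E_\mu[G_t^+\mid\mathcal F_{t'}]-G_{t'}\big|=O(s^2\delta)$.*

*Proof.* Let $T\in[-1,1]$ be $\mathcal F_{t'}$-measurable. Change the positions from $Y_t^+$ to $Y_{t'}$ one at a time. It suffices to show that each change moves $\mathbb E_\mu[TG]$ by $O(s\delta)$.

By Lemma A-8, we may put the changed position last in both samplers. Their first $s-1$ steps are then identical. Let $W$ record those draws, let $\Psi$ be the planted-model density of the last column given their labels, and set $T=0$ if the sampler has stopped. For either choice of the last label $Y$, make three replacements.

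1. Remove the last normalizer. By (A-10), this costs at most $\delta$.
2. Replace $A\wedge\mathbb E_u[\Psi\mid Y]$ by $\mathbb E_u[\Psi\wedge A\mid Y]$. The difference lies in $[0,A]$ and has null-model mean at most $\int(\Psi-A)_+du$. By Lemma A-4(a), Lemma A-8 and (A-9), this costs $O(s\delta)$.
3. Replace $\mathbb E_u[\Psi\wedge A\mid Y]$ by $(\Psi\wedge A)(X_J)$. By Lemma A-4(b), this costs at most $A\eta$. That lemma applies to both views because $(\omega_t^+,Y_t^+)$ determines $(\omega_{t'},Y_{t'})$.

Both samplers lead to the same quantity, $\mathbb E[T\,(\Psi\wedge A)(X_J)]$. □

#### 6.1.5. Comparison with the True Likelihood

Write $L_t=L(\mathbf x_{t,S})$ and define

$$f_t=\mathbf 1\{S\text{ has distinct entries}\}\ \mathbb E_\mu[L_1\cdots L_t\mid\omega_t,\mathcal C,S].$$

Recall that (A-4) holds given $\mathcal C$, and that $\omega_t^+$ determines $\omega_{t+1}$. Moreover, the fresh labels $Y_{t+1}$ are independent of $\mathbf X$ given $(\omega_{t+1},\mathcal C,S)$. Hence

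$$\mathbb E_\mu[f_tL_{t+1}\mid\mathcal F_{t+1}]=f_{t+1}.\tag{A-11}$$

We show that $f_t$ nearly dominates $\alpha_t$ on most of the sampler's mass. The induction moves the cut across all passes at once. Put

$$\chi_t=1\wedge(f_t/\alpha_t),\qquad o_t=\mathbb E_\mu[\chi_tG_t].$$

By Lemma A-8, the sampler stops with probability $O(s\delta)$. It repeats an index with probability at most $s^2A/p$. Thus $o_0\ge1-O(s^3\delta)$.

For $t<n$, let

$$U=\chi_t\min\{G_t^+,\ \alpha_tL_{t+1}\beta_{t+1}\}.$$

Since $G_t^+\le F_t^+$, inequality (A-1) and Lemmas A-7 to A-9 give

$$\mathbb E_\mu U\ge\mathbb E_\mu[\chi_tG_t^+]-\mathbb E_\mu\big[G_t^+\,d(F_t^+,\alpha_tL_{t+1}\beta_{t+1})\big]\ge o_t-O(s^3\delta).$$

We have both $U\le G_t^+$ and $U\le f_tL_{t+1}\beta_{t+1}$. Condition on $\mathcal F_{t+1}$, and use Lemma A-9 and (A-11). This gives

$$\mathbb E_\mu\min\{G_{t+1},\ f_{t+1}\beta_{t+1}\}\ge o_t-O(s^3\delta).$$

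The function $x\mapsto1\wedge e^x$ is $1$-Lipschitz with values in $[0,1]$. So the left side is at most

$$o_{t+1}+\mathbb E_\mu\big[G_{t+1}\,d(G_{t+1},\alpha_{t+1}\beta_{t+1})\big].$$

Insert $F_{t+1}$ by the triangle inequality. Lemma A-8, with $G'=G$, and Lemma A-7 bound the last expectation by $O(s^3\delta)$. Therefore $o_{t+1}\ge o_t-O(s^3\delta)$.

At $t=n$, we have $\alpha_n\le F_n$ and $G_n\le F_n$. Using $\beta_n=1$ and Lemmas A-7 and A-8 once more,

$$\mathbb E_\mu\min\{G_n,f_n\}\ge o_n-\mathbb E_\mu[G_n\,d(F_n,\alpha_n)]\ge1-O(ns^3\delta).$$

Consider the law of $(\omega_n,S)$ under the measure $\min\{G_n,f_n\}\mu$. It has mass $1-O(ns^3\delta)$. By the definition of $f_n$, it is dominated by the true planted law. Because the sampler starts from null data, its $\omega_n$-marginal is dominated by the null law. The null and planted laws of the final state therefore have total variation distance $O(ns^3\delta)$.

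For estimation, Cauchy–Schwarz gives $\langle\hat{\mathbf v},\mathbf v\rangle^2\le\sum_{i\in S}\hat v_i^2$. The sampler chooses each index with conditional probability at most $A/p$, so

$$\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2\le sA/p+O(ns^3\delta).$$

Average over the seed and add the discretization error $2ns/\sqrt p$. Since $c_1$ does not depend on $c$, both bounds are at most $p^{-c}$ for small enough $c$. □

### 6.2. Proof of Theorem 2

**Lemma A-10.** *Let $\mathbf\Sigma$ be the covariance of a sample, and let $n_2\ge k\log p$. With probability at least $1-p^{-10}$, every $k$-sparse unit vector $\mathbf u$ satisfies*

$$\Big|\frac1{n_2}\sum_t\langle\mathbf u,\mathbf x'_t\rangle\langle\mathbf u,\mathbf x''_t\rangle-\mathbf u^\top\mathbf\Sigma\mathbf u\Big|\le C\sqrt{\frac{k\log p}{n_2}}.$$

*Each rounded entry can be stored in $O(1)$ bits on average.*

*Proof.* Given $\mathbf x_t$, the rounding errors are independent, centered and bounded by $1$. Each summand therefore has mean $\mathbf u^\top\mathbf\Sigma\mathbf u$ and bounded sub-exponential norm. Apply Bernstein's inequality on a $1/4$-net of each of the at most $p^k$ coordinate spheres, as in Theorem A-2 of Yang & Xu (2015). An integer $l$ has a prefix code of length $|l|+2$, which gives the storage bound. □

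For part (b), run Step 2 alone on all coordinates with $k=s$ and $n_2=Cs\log p$. Choose $C$ so that the error in Lemma A-10 is at most $\theta/200$. The maximizer then has overlap at least $0.99$, and the threshold $1+\theta/2$ separates the hypotheses. Markov's inequality bounds the memory.

For part (a), write $\Delta=\Delta(m)$, so that $\Delta\to\infty$ and $\Delta\le\log s$. Let

$$g_c=\frac\theta s\sqrt{\frac{n_c(m)}2},\qquad\text{so that}\qquad g_c\sqrt{2\log s}+\frac{g_c^2}2=\Delta .$$

Fix $\epsilon'>0$ sufficiently small in terms of $\epsilon$. Set

$$y=\sqrt{2(1-\epsilon')\log s},\qquad g=(1+\epsilon/8)g_c,\qquad\pi=\bar\Phi(y)=s^{-1+\epsilon'+o(1)}.$$

The screening and search parameters are

$$n_1=\lceil(1+\epsilon/2)n_c(m)\rceil,\qquad h=y+g,\qquad k=\lceil\pi s\rceil,\qquad\varrho=\epsilon'\pi/12 .$$

**Lemma A-11.** *The expected number of survivors is at most $s+2p\pi e^{-(1+\epsilon/16)\Delta}$. Under the spike model, with probability $1-o(1)$, some set of at most $k$ survivors has $\sum_iv_i^2\ge\varrho$.*

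*Proof.* For small $\epsilon'$, we have $yg+g^2/2\ge(1+\epsilon/16)\Delta$. Also $\bar\Phi(y+g)\le e^{-yg-g^2/2}\bar\Phi(y)$. Theorem A-3, applied to the coordinates outside the support, gives the first claim.

Call $i$ *large* if $v_i^2>(\log s)^2/s$. Call it *medium* if $(1-\epsilon')/s\le v_i^2\le(\log s)^2/s$. These two classes together have squared mass at least $\epsilon'$.

Suppose the large coordinates have mass at least $\epsilon'/2$. The statistic of coordinate $i$ has law $(1+\theta v_i^2)\chi^2_{n_1}$. With probability $1-o(1)$, all of these chi-square variables exceed $n_1-3\sqrt{n_1\log s}$. Since $g_c\ge1/\sqrt{\log s}$, the factor $1+\theta v_i^2$ adds $\Omega(\sqrt{n_1}\log^{3/2}s)$. Thus all large coordinates survive. The largest $k$ of them, or all of them if there are fewer, have mass at least $\min\{\epsilon'/2,k/s\}\ge\varrho$.

Otherwise the medium coordinates have mass at least $\epsilon'/2$. Condition on $z=(z_t)_{t\le n_1}$, which satisfies $\|z\|^2\ge(1-\epsilon')n_1$ with probability $1-o(1)$. The statistics are now independent, with laws

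$$\chi^2_{n_1-1}+\big(\mathcal N(0,1)+\sqrt\theta\,|v_i|\,\|z\|\big)^2 .$$

For medium $i$ and small $\epsilon'$, we have $\theta v_i^2\|z\|^2\ge g\sqrt{2n_1}$. The normal term is nonnegative with probability $1/2$. By Theorem A-3, each medium coordinate survives with probability at least $\pi/3$.

Thin these survivors so that each medium coordinate is selected with probability exactly $\pi/3$. At most $k$ are selected with probability $1-o(1)$. Their squared mass has mean at least $2\varrho$ and variance at most $\pi(\log s)^2/s=o(\varrho^2)$. Chebyshev's inequality finishes the proof. □

Take $n_2=\lceil Ck\log p/\varrho^2\rceil=O(s\log p/\pi)$, so that the error in Lemma A-10 is at most $\theta\varrho/4$. By Lemma A-11, with probability $1-o(1)$ the test is correct and, under the spike model, $\langle\hat{\mathbf u},\mathbf v\rangle^2\ge\varrho/2$.

Take $n_3=\lceil n_2\log s\rceil$. By Bernstein's inequality, the vector computed in Step 3 is $\theta\langle\hat{\mathbf u},\mathbf v\rangle\mathbf v+\mathbf e$, where $\|\mathbf e\|_\infty\le C\sqrt{\log p/n_3}$ with probability $1-o(1)$. After truncation, the error has at most $2s$ nonzero entries, each of size at most $2\|\mathbf e\|_\infty$. Its norm relative to the signal is

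$$O\Big(\sqrt{\frac{s\log p}{n_3\varrho}}\Big)=O\Big(\frac1{\sqrt{\log s}}\Big).$$

Hence $\langle\hat{\mathbf v},\mathbf v\rangle^2\to1$ in probability.

Since $\log p=s^{o(1)}$, we have $n_2+n_3=s^{2-\epsilon'+o(1)}=o(n_c(m))$. The total number of samples is therefore at most $(1+\epsilon)n_c(m)$.

Steps 1 and 3 use $O(p)$ counters. With $O(\log p)$ bits each, their accumulated rounding errors are below $1/p$ and do not affect the estimates above. Apart from the list of survivors, Step 2 uses an expected

$$O\Big(n_2\big[s+p\pi e^{-(1+\epsilon/16)\Delta}\big]\Big)=O\big(s^3+m\,e^{-\epsilon\Delta/16}\big)=o(m)$$

bits. By Markov's inequality, the memory limit is exceeded with probability $o(1)$. This proves part (a). □
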